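\documentclass[12pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lmm}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\title{Distancing Fatigue in a Myopic SIR Model: \\ A Short Proof of Single-Peakedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Carnehl, Fukuda, and Kos analyze an SIR model in which myopic individuals find distancing costlier the more they have distanced in the recent past. Their main theorem concerns epidemics that grow at the outset. It states that prevalence peaks once, and that fatigue, if it accumulates at all, also peaks once and no earlier than prevalence. We give a short, self-contained proof. It rests on one auxiliary function, which would have to climb to a non-negative value for a decline in prevalence to end, but which falls during a decline whenever it is non-negative. The proof needs no case distinction and no prior analysis of corner solutions or long-run limits. It also shows that the second of the two peaks comes strictly later than the first.
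\end{abstract}

\section{Introduction}

People protect themselves from an infectious disease by seeing less of each other, and they tire of doing so.\footnote{\citet{Petherick} report that adherence to physical distancing declined in many countries during 2020.} An epidemic that is held in check by voluntary distancing might therefore be expected to return once people are tired enough. Whether it does depends on a race between fatigue, which raises exposure, and the depletion of the susceptible population, which raises the exposure that the disease needs in order to spread.

\citet*{CFK22}, henceforth CFK, settle this race in an SIR model with myopic individuals whose distancing cost rises linearly with their discounted past distancing. Their main theorem (Proposition 3 in their paper) says that if prevalence initially grows, it has a single peak. Provided that individuals do distance and do tire, fatigue has a single peak as well, which comes no earlier than that of prevalence. This paper gives a simpler proof of all three statements.

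The difficulty is that fatigue is an additional state variable and is not monotone over time. CFK compare the first peak of prevalence with a hypothetical later trough. They give one argument for the case in which the distancing cost is at least as high at the trough as at the peak, and another for the case in which it is lower. They then exclude two peaks of fatigue by a further comparison of three dates. These steps draw on a proposition about long-run limits, a lemma showing that exposure never falls to zero, and a lemma about the extrema of the cost.

We follow a single function of time instead. Call \emph{threshold exposure} the level of exposure that would keep prevalence constant. Our function, the \emph{fatigue pressure}, records which side would be winning the race if individuals chose that level. A decline in prevalence can begin only when the pressure is non-positive, and can end only when it is non-negative. During a decline, however, the pressure is falling whenever it is non-negative. Hence a decline never ends. The two statements about fatigue then follow from one linear differential equation for the slope of the cost.

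The argument dispenses with the two cases, the three-date comparison, the long-run limits, and the lemma on positive exposure. It also gives somewhat more. The order of the two peaks is strict, and the single peak of an initially growing epidemic persists under a class of nonlinear laws of fatigue described in Section \ref{sec:other}.

\textbf{Related Literature.} The SIR model goes back to \citet{KM}, and \citet{Dasaratha} and \citet*{CFK23} are among those who add myopic distancing to it. The latter paper shows that, with a constant distancing cost, every stationary point of prevalence is a strict local maximum. \citet[Proposition 3.1]{Alutto} argue in the same way when the reproduction number is a function of the susceptible and infected shares that is increasing in the former. Neither result allows behavior to depend on a separate stock of fatigue. The modeling assumptions matter: \citet{Weitz} obtain oscillations when behavior responds to deaths, which lag infections.

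The closest work is CFK, whose proof is the only earlier one we know of. The model and the theorem are theirs, with a form of fatigue that follows \citet{BZ}. Three ingredients of our proof also appear in their paper: the formula for the second derivative of prevalence at its stationary points, the corresponding formula for the cost (their Lemma 3), and the observation that a higher cost and a higher exposure both slow the growth of fatigue. We derive each where it is needed. What we add is the fatigue pressure, which lets that observation work at every date of a decline rather than at two stationary points only. Checking the sign of a derivative at a barrier is a standard device, familiar from the theory of cooperative systems \citep{Smith}. We use no result from that theory.

\section{Model}

We recall the model of CFK. Time is $t\in[0,\infty)$, and $S(t)$ and $I(t)$ are the susceptible and infected shares of a unit population. The remainder has recovered and is immune. The transmission rate $\beta$ and the recovery rate $\gamma$ satisfy $\beta>\gamma>0$, and an infection costs $\eta\geq 0$.

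\subsection{Distancing and Fatigue}

A susceptible individual whose current distancing cost is $c(t)$ picks her exposure $\varepsilon(t)\in[0,1]$ to minimize $\frac{c(t)}{2}(1-\varepsilon(t))^2+\beta\eta I(t)\varepsilon(t)$. Her choice is
\begin{equation}\label{eq:exposure}
\varepsilon(t)=\max\left(0,\,1-\frac{\beta\eta I(t)}{c(t)}\right).
\end{equation}
The cost is the sum of a baseline $c_0>0$ and her fatigue $\varphi(t)$:
\begin{equation}\label{eq:fatigue}
c(t)=c_0+\varphi(t),\qquad \varphi(t)=k\int_0^t e^{-r(t-\tau)}(1-\varepsilon(\tau))\,d\tau .
\end{equation}
Fatigue builds up at rate $k\geq0$ and wears off at rate $r>0$.

\subsection{Equilibrium}

In equilibrium, all susceptible individuals choose (\ref{eq:exposure}). Omitting time arguments, the path solves
\begin{align}
\dot S&=-\beta\varepsilon IS, \label{eq:S}\\
\dot I&=I(\beta\varepsilon S-\gamma), \label{eq:I}\\
\dot c&=k(1-\varepsilon)-r(c-c_0), \label{eq:c}
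\end{align}
with $I(0)=I_0\in(0,1)$, $S(0)=1-I_0$, and $c(0)=c_0$. By (\ref{eq:S}) and (\ref{eq:I}), $S$ and $I$ stay positive and $\dot S+\dot I=-\gamma I$. In particular,
\begin{equation}\label{eq:integrable}
\int_0^\infty I(t)\,dt\leq \frac1\gamma .
\end{equation}
The path exists for all $t\geq 0$, is unique, and is continuously differentiable.\footnote{The right-hand side of (\ref{eq:S})--(\ref{eq:c}) is locally Lipschitz on $\{c>0\}$, so the Picard--Lindel\"of theorem applies. The bounds $0<S,I\leq1$ and $c_0\leq c\leq c_0+kt$ make the solution global. Symmetry is no restriction: given the path of $I$, every individual's cost solves the same scalar initial value problem, which has only one solution.}

\begin{defi}
A function $f$ on $[0,\infty)$ is \emph{single-peaked} if there is a date $t_f\in(0,\infty)$, its \emph{peak}, such that $f$ is strictly increasing on $[0,t_f]$ and strictly decreasing on $[t_f,\infty)$.
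\end{defi}

\section{Fatigue Pressure and Single-Peakedness}

Section \ref{sec:pressure} introduces the auxiliary function, and Section \ref{sec:main} uses it to obtain the theorem of CFK. Section \ref{sec:other}, which is not needed for that theorem, treats other laws of fatigue. The proofs are in Appendix \ref{sec:proofs}.

\subsection{Threshold Exposure and Fatigue Pressure}\label{sec:pressure}

\begin{defi}
The \emph{threshold exposure} $\theta$ and the \emph{fatigue pressure} $q$ are
\begin{equation*}
\theta:=\frac{\gamma}{\beta S}\qquad\text{and}\qquad q:=\eta\big[k(1-\theta)-r(c-c_0)\big]-c^2\theta^2 .
\end{equation*}
\end{defi}

In this notation, (\ref{eq:I}) and (\ref{eq:S}) read
\begin{equation}\label{eq:theta}
\dot I=\beta SI(\varepsilon-\theta)\qquad\text{and}\qquad \dot\theta=\beta I\varepsilon\theta\geq0 .
\end{equation}
The bracket in $q$ is the speed at which fatigue would grow if exposure were at its threshold. The term $c^2\theta^2$ accounts for the rise of the threshold itself. Since $q$ depends only on $S$ and $c$, it is continuously differentiable even at dates when exposure is zero.

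\begin{lmm}\label{lmm:pressure}
In equilibrium, the following hold at every $t>0$.
\begin{enumerate}
\item[(a)] If $\dot I=0$, then $\ddot I$ exists and has the same sign as $q$.
\item[(b)] If $\dot I\leq0$ and $q\geq0$, then $\dot q<0$.
\end{enumerate}
\end{lmm}

Part (b) is the key step. A non-negative pressure implies that fatigue would grow at the threshold exposure. When prevalence is not rising, individuals distance at least that much, so fatigue does grow. A higher cost and a higher threshold both lower the pressure.

\subsection{The Peaks of Prevalence and Fatigue}\label{sec:main}

We can now state the theorem of CFK, with a strict inequality in its last part.

\begin{prop}\label{prop:main}
Let the distancing cost be given by (\ref{eq:fatigue}), and let $\dot I(0)>0$. In equilibrium:
\begin{enumerate}
\item Prevalence $I$ is single-peaked.
\item If $k,\eta>0$, then fatigue $\varphi$ and the cost $c=c_0+\varphi$ are single-peaked.
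\item If $k,\eta>0$, then fatigue peaks strictly after prevalence: $t_\varphi>t_I$.
\end{enumerate}
\end{prop}

The condition $k,\eta>0$ excludes only the cases in which fatigue is identically zero and so has no peak. CFK use it implicitly, through $\dot c(0)>0$.\footnote{CFK remark that the first part remains true for $r=0$. Our proof of that part covers $r=0$ without change.}

For the first part, suppose that a decline in prevalence began at $a$ and ended at $b$. Lemma \ref{lmm:pressure}(a) would give $q(a)\leq0\leq q(b)$, and Lemma \ref{lmm:pressure}(b) forbids such a movement of $q$. For the other two parts, fatigue trails prevalence. It keeps growing as long as prevalence does, and afterwards its slope can cross zero only from above.

\subsection{Other Laws of Fatigue}\label{sec:other}

The proof of the first part uses the monotonicity of (\ref{eq:c}) but not its linearity. Write $d=1-\varepsilon$ for distancing, and let subscripts on $F$ denote partial derivatives.

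\begin{prop}\label{prop:general}
Replace (\ref{eq:fatigue}) and (\ref{eq:c}) by $\dot c=F(t,c,d)$, where $F$ is continuously differentiable on $[0,\infty)\times(0,\infty)\times[0,1]$. Assume that $F_t\leq0$ and $F_d\geq0$ everywhere, and that $cF_c<2F$ wherever $F>0$. Then $I$ is single-peaked along any solution on $[0,\infty)$ with $c>0$ and $\dot I(0)>0$.
\end{prop}

\begin{example}
Let $F=kdc$ with $k>0$, so that fatigue compounds and never wears off. The solution is global because $c_0\leq c\leq c_0e^{kt}$. In their Appendix B, CFK rule out a second wave under this law when $k$ is small enough. Since $cF_c=F$, Proposition \ref{prop:general} shows that an initially growing epidemic is single-peaked for every $k>0$. \qed
\end{example}

\section{Conclusion}

In the model of CFK, fatigue cannot revive an epidemic that has grown and begun to recede. The reason can be put in one sentence: whenever fatigue builds fast enough to threaten a decline, its own growth is reducing the threat. The argument relies on exposure responding only to current prevalence and the current cost, and on the cost having no jumps. It therefore does not cover far-sighted individuals, or the lifting of a lockdown, which CFK show can cause a second wave.

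\newpage
\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Lemma \ref{lmm:pressure}]
(a) If $\dot I=0$, then $\varepsilon=\theta>0$. Thus $\varepsilon=1-\beta\eta I/c$ near this date, and $\dot\varepsilon=\beta\eta I\dot c/c^2$ at it. By (\ref{eq:theta}),
\begin{equation}\label{eq:Iddot}
\ddot I=\beta SI(\dot\varepsilon-\dot\theta)=\frac{\beta^2SI^2}{c^2}\left(\eta\dot c-c^2\theta^2\right).
\end{equation}
The last factor equals $q$, by (\ref{eq:c}) and $\varepsilon=\theta$.

(b) If $\dot I\leq0$ and $q\geq0$, then $\varepsilon\leq\theta$, so (\ref{eq:c}) gives $\eta\dot c\geq q+c^2\theta^2>0$. Hence $\dot c>0$, and since $\dot\theta\geq0$,
\begin{equation*}
\dot q=-(\eta r+2c\theta^2)\,\dot c-(\eta k+2c^2\theta)\,\dot\theta<0. \qedhere
\end{equation*}
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:main}]
\emph{Part 1.} Call $[a,b]$, with $0<a<b<\infty$, a \emph{dip} if $\dot I\leq0$ on $[a,b]$ and $\dot I(a)=\dot I(b)=0$. On a dip, $\ddot I(a)\leq0\leq\ddot I(b)$, so $q(a)\leq0\leq q(b)$ by Lemma \ref{lmm:pressure}(a). The maximum of $q$ over $[a,b]$ is then attained at some $s\in(a,b]$, where $q(s)\geq0$ and $\dot q(s)\geq0$. This contradicts Lemma \ref{lmm:pressure}(b). Hence there is no dip.

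Now $\dot I$ is positive at $0$, and it is negative somewhere by (\ref{eq:integrable}). As there is no dip, it cannot vanish on an interval, and once negative it cannot return to zero. Thus $I$ is single-peaked, with $\dot I\geq0$ on $[0,t_I]$ and $\dot I<0$ on $(t_I,\infty)$.

\emph{Parts 2 and 3.} Let $k,\eta>0$. Wherever $\varepsilon>0$, we have $\dot c=k\beta\eta I/c-r(c-c_0)$, and therefore
\begin{equation}\label{eq:cddot}
\ddot c+\lambda\dot c=\frac{k\beta\eta}{c}\,\dot I,\qquad\text{where }\lambda:=r+\frac{k\beta\eta I}{c^2}.
\end{equation}
On $[0,t_I]$, $\dot I\geq0$ and $\varepsilon\geq\theta>0$, so $\dot c(t)\exp\big(\int_0^t\lambda\big)$ is non-decreasing by (\ref{eq:cddot}). As $\dot c(0)=k\beta\eta I_0/c_0>0$, it follows that $\dot c>0$ on $[0,t_I]$.

If $\dot c$ stayed positive forever, then $k\beta\eta I/c_0\geq k(1-\varepsilon)>r\varphi\geq r\varphi(t_I)>0$ on $[t_I,\infty)$, contrary to (\ref{eq:integrable}). So $\dot c$ has a first zero $t_\varphi$, and $t_\varphi>t_I$.

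At any zero of $\dot c$, we have $k(1-\varepsilon)=r\varphi\leq k(1-e^{-rt})<k$ by (\ref{eq:fatigue}). Thus $\varepsilon>0$ there, and (\ref{eq:cddot}) gives $\ddot c<0$ because the zero lies after $t_I$. Hence $\dot c$ turns negative at $t_\varphi$ and cannot return to zero. Both $c$ and $\varphi$ are therefore single-peaked, with peak $t_\varphi>t_I$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:general}]
Equations (\ref{eq:integrable}), (\ref{eq:theta}), and (\ref{eq:Iddot}) do not depend on the law of motion of $c$. As above, it suffices to exclude a dip $[a,b]$. On a dip, $0<\theta\leq\theta(b)=\varepsilon(b)\leq1$, so we may define
\begin{equation*}
\tilde q:=\eta\,G(t,c,1-\theta)-\theta^2,\qquad\text{where }G:=F/c^2 .
\end{equation*}
By (\ref{eq:Iddot}), $\ddot I=\beta^2SI^2\tilde q$ at $a$ and $b$, so $\tilde q(a)\leq0\leq\tilde q(b)$. Hence $\tilde q$ has a maximizer in $(a,b]$, at which both $\tilde q$ and its left derivative are non-negative. At that date, $\tilde q\geq0$ forces $\eta>0$ and $F(t,c,1-\theta)>0$. It follows that $G_c=(cF_c-2F)/c^3<0$ at $(t,c,1-\theta)$ and, since $\varepsilon\leq\theta$, that $\dot c\geq F(t,c,1-\theta)>0$. The derivative of $\tilde q$ there is thus
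\begin{equation*}
\eta\big(G_t+G_c\,\dot c-G_d\,\dot\theta\big)-2\theta\dot\theta<0,
\end{equation*}
a contradiction.
\end{proof}

\end{document}
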